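\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the worst-case norm of inverses of confluent Vandermonde matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the row-wise norm of the inverse of an $N\times N$ confluent Vandermonde matrix with $\delta$-separated nodes in the unit disk, $\delta\le1$. Our first bound is in closed form and involves the density of the hexagonal packing. As $\delta\to0$ with the multiplicities fixed, it is attained up to a factor depending only on the largest multiplicity. Our second bound is variational. For bounded multiplicities, $\delta\to0$ and $N\to\infty$, it gives the worst case up to a factor $e^{o(N)}$, unless the number of nodes is within a fraction $O(\delta)$ of the packing limit.
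\end{abstract}
\maketitle

\section{Introduction and main results}

Consider $n\ge2$ distinct nodes $x_1,\dots,x_n\in\mathbb C$ carrying multiplicities $\ell_1,\dots,\ell_n\ge1$, and put $N=\ell_1+\dots+\ell_n$.

\begin{defn}
The \emph{confluent Vandermonde matrix} of these data is the $N\times N$ matrix $V$ with columns
\[
\frac{d^k}{dx^k}\bigl(1,x,\dots,x^{N-1}\bigr)^{T}\Big|_{x=x_j},\qquad 1\le j\le n,\quad 0\le k<\ell_j .
\]
The row of $V^{-1}$ corresponding to the column $(j,k)$ is denoted by $u_{j,k}$. Given $0<\delta\le1$, the nodes are \emph{admissible} if they lie in the closed unit disk $\D$ and $|x_i-x_{i'}|\ge\delta$ whenever $i\ne i'$.
\end{defn}

Gautschi \cite{G1,G2} estimated $V^{-1}$ for multiplicities one and two. For arbitrary multiplicities and admissible nodes, Batenkov \cite{B} proved
\begin{equation}\label{eq:old}
\|u_{j,k}\|_1\le\Bigl(\frac2\delta\Bigr)^N\frac2{k!}\Bigl(\frac12+\frac N\delta\Bigr)^{\ell_j-1-k},
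\end{equation}
an estimate later applied to Prony systems \cite{B2}. Much of the subsequent work treats rectangular matrices with nodes on or near the unit circle \cite{AB,BD,Mo}, or simple nodes in several variables \cite{FY}. Closest to this note is the paper of Shah and Urschel \cite{SU}. Using logarithmic potentials, they found the worst exponential rate for simple separated nodes on the unit circle, and also the rate for nodes approximating a given measure. We study the corresponding extremal problem in the disk, with multiplicities: how large is
\[
\Gamma=\sup\{\|u_{j,k}\|_1:\ x_1,\dots,x_n\text{ admissible}\}\,?
\]

Fix $j$ and $k$, and write
\[
L=\max_i\ell_i,\qquad M=N-\ell_j,\qquad m=\ell_j-1-k .
\]
For $s=1,\dots,L$ let
\[
I_s=\{i\ne j:\ell_i\ge s\},\qquad n_s=1+\#I_s,
\]
so that $\sum_sn_s=M+L\le 2N$. Throughout, $C$ and $c$ are positive absolute constants, which may change from line to line.

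\begin{thm}\label{thm:one}
Let
\[
B=\frac{2^N}{k!\,\delta^{N-1-k}}\prod_{s=1}^L\Bigl(\frac{2\pi e}{\sqrt3\,n_s}\Bigr)^{n_s/2}.
\]
Then $\|u_{j,k}\|_1\le C^LB$ for all admissible nodes. Conversely, for any fixed multiplicities,
\[
\liminf_{\delta\to0}\Gamma/B\ge C^{-L}L^{-2m}.
\]
\end{thm}

For equal multiplicities, the base $2/\delta$ in \eqref{eq:old} is thus replaced by $\frac2\delta\bigl(\frac{2\pi e}{\sqrt3\,n}\bigr)^{1/2}$, which is optimal in the limit $\delta\to0$. For ordinary Vandermonde matrices, Theorem \ref{thm:one} is sharp in this limit up to an absolute constant.

When the nodes occupy a substantial part of the disk, its boundary affects the answer. Let
\[
\tau=\frac{\sqrt3}2\delta^2,\qquad \theta=\frac{n\tau}{\pi},\qquad
\varepsilon=\delta\log\frac2{\max\{1-\theta,\delta\}} .
\]
Here $\tau$ is the area per point in the hexagonal lattice of spacing $\delta$, and $\theta$ is the fraction of the disk that the nodes fill. Admissible nodes exist only if $\theta\le(1+\delta/\sqrt3)^2$; see the proof of Lemma \ref{lem:smear}.

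\begin{defn}
For $0\le a\le1$ let $g_a(x)=\log\frac{|1+x|}{|x-a|}$. For $0<\sigma\le\pi$ let $G(a,\sigma)$ be the largest mean value of $g_a$ over a subset of $\D$ of area $\sigma$. For $\sigma>\pi$ let $G(a,\sigma)=G(a,\pi)$. Finally, put
\[
R(t)=\max_{0\le a\le1}\ \sum_{s=1}^Ln_s\,G(a,n_st).
\]
\end{defn}

The optimal subset is a superlevel set of $g_a$, that is, the part of $\D$ on one side of a circle or a line.

\begin{thm}\label{thm:two}
Let $W=\delta^{L-m}e^{R(\tau)}/k!$. Then, for all admissible nodes,
\[
\|u_{j,k}\|_1\le\sqrt N\,e^{C(L+\varepsilon N)}\,W .
\]
Conversely, if $\theta\le1-12\delta$, then admissible nodes exist and
\[
\Gamma\ge n^{-m}\,e^{-C(L+\varepsilon N)}\,W .
\]
\end{thm}

The two bounds differ by a factor $e^{o(N)}$ whenever $\delta\to0$ and $L\log n=o(N)$.

\begin{cor}\label{cor}
\textup{(a)} Suppose that all multiplicities are equal, $\delta\to0$ and $\theta\to\theta_0\in(0,1)$. Then, uniformly in $k$ and in the common multiplicity,
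\[
\frac1N\log(k!\,\Gamma)\longrightarrow\max_{0\le a\le1}G(a,\pi\theta_0).
\]
\textup{(b)} Let $\kappa=\frac2{\sqrt3}\max_{0\le a\le 1}\int_\D\max\{g_a,0\}$. For any number of admissible nodes,
\[
\log\bigl(k!\,\|u_{j,k}\|_1\bigr)\le\kappa L\delta^{-2}+CL\delta^{-1}.
\]
For every $\delta\le c$ there is an $n$ such that $\log(k!\,\Gamma)\ge\kappa L\delta^{-2}-CL\delta^{-1}$ when all $n$ multiplicities equal $L$.
\end{cor}

A numerical quadrature, not used in the proofs, gives $\kappa\approx2.38$. By comparison, the rate supplied by \eqref{eq:old} in the setting of (a) tends to infinity.

We have not computed $C$, and the factor $C^L$ is significant when one node carries much of the multiplicity. We therefore add an elementary bound that improves \eqref{eq:old} for all values of the parameters.

\begin{prop}\label{prop}
Let $\Pi(q)=\max\{1,\,2\sqrt e\,(q/4e)^{q/2}\}$. For all admissible nodes,
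\[
\|u_{j,k}\|_1\le\frac{2^{N-1}}{k!\,\delta^{N-1-k}\prod_s\Pi(n_s)}\sum_{t=0}^m\binom{M+t-1}t\Bigl(\frac\delta2\Bigr)^{m-t}.
\]
This is at most $\delta^{\ell_j}/\bigl(4\prod_s\Pi(n_s)\bigr)$ times the right-hand side of \eqref{eq:old}. For $n=2$ it is asymptotically attained as $\delta\to0$.
\end{prop}

As in \cite{B}, we start from the explicit formula for $V^{-1}$ \cite{Sc,Sp} and use Gautschi's estimate for the coefficients of a product. The main new ingredient is Lemma \ref{lem:smear}, which spreads a separated set into a density no larger than the hexagonal one while preserving the first two complex moments of each point. Its proof begins with the truncated Voronoi cells from the Rogers--Hales proof of Thue's theorem \cite{Ha,Ro}. Smearing point charges is a classical device of electrostatics \cite{On}, and a packing argument was applied to separated roots of polynomials in \cite{KY}.

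\section{Technical lemmas}

We write $D(x,r)$ for a closed disk and $|E|$ for the area of $E$. Integrals are taken with respect to area unless stated otherwise. We use the bathtub principle \cite[Theorem 1.14]{LL}: among functions $0\le f\le1$ with prescribed integral, $\int fg$ is maximized by the indicator of a superlevel set of $g$, provided that one of the right measure exists. In particular,
\begin{equation}\label{eq:bath}
0\le f\le\frac1\tau,\quad\int f=q\quad\Longrightarrow\quad\int f(x)\log|x-w|\ge\frac q2\log\frac{q\tau}{\pi e},
\end{equation}
with equality when $\tau f$ is the indicator of a disk centered at $w$.

\begin{lem}\label{lem:smear}
There is an absolute constant $K\ge1$ with the following property. For every finite $\delta$-separated set $X\subset\mathbb C$ there are probability densities $\mu_v$, $v\in X$, supported in $D(v,K\delta)$, such that
\begin{equation}\label{eq:smear}
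\sum_{v\in X}\mu_v\le\frac1\tau,\qquad\int(x-v)\,\mu_v(x)=\int(x-v)^2\mu_v(x)=0 .
\end{equation}
\end{lem}

\begin{proof}
By scaling, take $\delta=1$. Put $r_0=1/\sqrt3$, and let $Q_v$ be the intersection of $D(v,r_0)$ with the Voronoi cell of $v$. These sets have disjoint interiors. Consider one of them, say $Q=Q_0$.

Each $y\in X$ with $1\le|y|<2r_0$ cuts a cap from $D(0,r_0)$. The cap lies in a sector of half-angle $\arccos(|y|/2r_0)\le\pi/6$. These sectors do not overlap. Indeed, otherwise some $x$ with $|x|=r_0$ is at distance less than $r_0$ from two such points $y,y'$. Two of the points $0,y,y'$ subtend an angle at most $2\pi/3$ at $x$, so their distance is less than $\sqrt3r_0=1$, a contradiction.

Hence $Q$ splits into pieces $S$ with apex $0$, whose angular intervals $J(S)$ partition the circle. Each piece is either a circular sector of radius $r_0$, or an isosceles triangle with legs $r_0$ and apex angle $2\alpha\le\pi/3$. Let $|J(S)|$ be the length of $J(S)$, and define
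\[
\Delta(S)=|S|-\frac{\tau}{2\pi}|J(S)|.
\]
For a sector, $\Delta(S)=\bigl(\frac16-\frac{\sqrt3}{4\pi}\bigr)|J(S)|\ge c|J(S)|$. For a triangle, $\Delta(S)=\frac16\sin2\alpha-\frac{\sqrt3}{2\pi}\alpha$. This function is strictly concave on $[0,\pi/6]$ and vanishes at both ends, so $\Delta(S)\ge c\,\alpha(\pi/6-\alpha)$. Summing over the pieces gives $|Q|\ge\tau$. Since also $|Q|\le\pi/3$,
\[
0\le\eta:=|Q|/\tau-1<1/4 .
\]

For $t=1,2$ choose the constant $\gamma_t$ so that
\[
d_t(S)=\int_Sx^t-\gamma_t\int_{J(S)}e^{\mathrm it\varphi}\,d\varphi
\]
vanishes for the triangle with $J(S)=[-\pi/6,\pi/6]$. This is possible because the last integral is then nonzero. Rotating $S$ does not change $|d_t(S)|$. For sectors, $|d_t(S)|\le C|J(S)|$. For triangles symmetric about the positive axis, $d_t$ is a smooth function of $\alpha$ that vanishes at $0$ and at $\pi/6$. In both cases, therefore, $|d_t(S)|\le C\Delta(S)$. When we sum over the pieces, the terms containing $\gamma_t$ cancel. Thus
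\[
\beta_t:=\frac1\tau\int_Qx^t\quad\text{satisfies}\quad|\beta_t|\le C_0\eta\qquad(t=1,2),
\]
with $C_0$ absolute.

Fix $T\ge3$ such that $4C_0/T+6C_0/T^2\le1$, and set
\[
\nu(x)=\frac{\mathbf 1_{D(0,T)}(x)}{\pi T^2}\Bigl(\eta+2\re\Bigl(\frac{2\bar\beta_1x}{T^2}+\frac{3\bar\beta_2x^2}{T^4}\Bigr)\Bigr).
\]
Then $0\le\nu\le2\eta/(\pi T^2)$, $\int\nu=\eta$, and $\int x^t\nu=\beta_t$ for $t=1,2$. Let $\chi$ be the uniform probability density on $D(0,T+1)$, and define
\[
\mu_0=\tau^{-1}\chi*\mathbf 1_Q-\nu .
\]
On $D(0,T)$ the first term equals $(1+\eta)/(\pi(T+1)^2)$. This exceeds $2\eta/(\pi T^2)$, because $\eta<1/4$ and $T\ge3$. So $\mu_0$ is a probability density supported in $D(0,T+2)$. Convolution with $\chi$ preserves the integrals of $x$ and $x^2$, so both moments of $\mu_0$ vanish. Defining every $\mu_v$ in this way, we get $\sum_v\mu_v\le\tau^{-1}\chi*\sum_v\mathbf 1_{Q_v}\le1/\tau$.
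\end{proof}

If $X$ is part of a hexagonal lattice of spacing $\delta$, the conclusions of Lemma \ref{lem:smear} also hold for $\mu_v=\mathbf 1_{H_v}/\tau$, where $H_v$ is the hexagonal cell of $v$. From now on we write
\[
\lambda(x)=\log\max\{|x|,\delta\}.
\]

\begin{lem}\label{lem:pot}
Let the densities $\mu_v$ satisfy the conclusions of Lemma \ref{lem:smear}. For every $Y\subset X$ and every $w\in\mathbb C$,
\[
\Bigl|\sum_{v\in Y}\lambda(w-v)-\sum_{v\in Y}\int\mu_v(x)\log|w-x|\Bigr|\le C .
\]
\end{lem}

\begin{proof}
Take $\delta=1$. If $|w-v|\ge2K$, then on the support of $\mu_v$
\[
\log|w-x|=\log|w-v|-\re\sum_{t\ge1}\frac1t\Bigl(\frac{x-v}{w-v}\Bigr)^t .
\]
The terms $t=1,2$ integrate to zero, so $v$ contributes at most $C|w-v|^{-3}$ to the difference. If $|w-v|<2K$, both terms belonging to $v$ are bounded, since $\mu_v\le1/\tau$. Finally, $\sum_v(1+|w-v|)^{-3}\le C$ for any $1$-separated set.
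\end{proof}

\begin{lem}\label{lem:sym}
Let $0\le f\le1$ be supported in $\D$, with $\int f=\sigma>0$. If $|z|=1$ and $|w|\le1$, then
\[
\int f(x)\log\frac{|z-x|}{|w-x|}\le\sigma\,G(|w|,\sigma).
\]
\end{lem}

\begin{proof}
Let $E$ meet each circle $|x|=\rho$ in the arc, centered on the positive axis, whose length is the integral of $f$ over that circle. Then $E\subset\D$ and $|E|=\sigma$. On each circle, $\log|1+x|$ and $-\log\bigl||w|-x\bigr|$ are nonincreasing functions of $|\arg x|\in[0,\pi]$, and $\log|z-x|$ and $-\log|w-x|$ are rotations of them. Applying the bathtub principle on each circle, to the two functions separately, bounds the integral by $\int_Eg_{|w|}$.
\end{proof}

\begin{lem}\label{lem:G}
The function $G(a,\cdot)$ is nonincreasing, and for $0<\sigma\le\pi$
\begin{equation}\label{eq:Gup}
G(a,\sigma)\le\log2+\frac12\log\frac{\pi e}\sigma .
\end{equation}
For $0<\sigma<\sigma'\le\pi$,
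\begin{equation}\label{eq:Glip}
G(a,\sigma)-G(a,\sigma')\le C\int_\sigma^{\sigma'}\log\frac{2\pi}{\pi-t}\,\frac{dt}t .
\end{equation}
\end{lem}

\begin{proof}
Inequality \eqref{eq:Gup} follows from $|1+x|\le2$ and \eqref{eq:bath}. Let $g^*$ be the decreasing rearrangement of $g_a$ on $\D$. Then $G(a,\sigma)=\sigma^{-1}\int_0^\sigma g^*(t)\,dt$, so
\[
-\sigma\,\partial_\sigma G=G(a,\sigma)-g^*(\sigma)\ge0 .
\]
Suppose that $\sigma=\pi\rho^2$ with $\rho\le1/4$. Some disk of radius $\rho$ contains $a$ and lies in $\D\cap\{\re x\ge0\}$. On it $g_a\ge-\log2\rho$, so $G-g^*\le C$ by \eqref{eq:Gup}. Suppose instead that $\pi/16<\sigma<\pi$, and put $\beta=\sqrt{1-\sigma/\pi}$. The set $\D\setminus D(-1,\beta)$ has area at least $\sigma$, and on it $g_a\ge\log(\beta/2)$. Hence $G-g^*\le C+\log(1/\beta)$. Integrating these bounds gives \eqref{eq:Glip}.
\end{proof}

The last lemma supplies nearly extremal nodes for Theorem \ref{thm:two}.

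\begin{lem}\label{lem:lattice}
Let $0\le a\le1$, $1/2\le r\le1$ and $n\tau\le\pi r^2$. Put $b=ar$ and $z_0=-r$. There are points $y_1,\dots,y_{n-1}\in D(0,r+\delta)$ such that $b,y_1,\dots,y_{n-1}$ are $\delta$-separated and, for $1\le q\le n$,
\begin{equation}\label{eq:lattice}
\sum_{i<q}\bigl(\lambda(z_0-y_i)-\log|b-y_i|\bigr)\ge q\,G(a,q\tau/r^2)+\log\delta-C .
\end{equation}
\end{lem}

\begin{proof}
Let $g(x)=g_a(x/r)=\log|x-z_0|-\log|x-b|$. Take a hexagonal lattice of spacing $\delta$ through $b$, and keep the points $v$ whose cells $H_v$ meet $D(0,r)$. Their cells form a set $\Omega\supset D(0,r)$, so there are at least $n$ such points. Let $\bar g_v$ be the mean of $g$ over $H_v$, and list the points as $v_1,v_2,\dots$ with $\bar g_{v_i}$ nonincreasing. We first show that
\begin{equation}\label{eq:top}
\sum_{i\le q}\bar g_{v_i}\ge q\,G(a,q\tau/r^2)-C .
\end{equation}

Choose $t\ge-\infty$ so that $E=\{x\in\Omega:g(x)>t\}$ has area $q\tau$. By the bathtub principle, $\tau^{-1}\int_Eg\ge qG(a,q\tau/r^2)$. The weights $|E\cap H_v|/\tau$ lie in $[0,1]$ and add up to $q$. Therefore
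\[
\sum_{i\le q}\bar g_{v_i}\ge\sum_v\frac{|E\cap H_v|}\tau\,\bar g_v=\frac1\tau\int_Eg-\sum_ve_v,\qquad e_v=\frac1\tau\int_{E\cap H_v}(g-\bar g_v).
\]
If $t=-\infty$, all $e_v$ vanish. Otherwise $e_v=0$ unless $H_v$ meets the curve $\gamma=\{g=t\}$, which is a circle or a line separating $b$ from $z_0$.

For every $w$, the mean of $\bigl|\log|x-w|-\lambda(v-w)\bigr|$ over $H_v$ is at most $C$. Hence $|e_v|\le C$ for all $v$, which takes care of the boundedly many $v$ within distance $10\delta$ of $b$ or $z_0$. Let $v$ be any other point whose cell meets $\gamma$. Then
\[
|\nabla g(x)|=\frac{|b-z_0|}{|x-b|\,|x-z_0|}
\]
varies by a bounded factor on $D(v,2\delta)$. The curve $\gamma$ must leave this disk, so it has length at least $\delta$ inside it. Thus
\[
|e_v|\le C\int_{\gamma\cap D(v,2\delta)}|\nabla g|\,|dx|.
\]
The disks $D(v,2\delta)$ have bounded overlap. Moreover $\int_\gamma|\nabla g|\,|dx|=2\pi$, since $x\mapsto(x-z_0)/(x-b)$ maps $\gamma$ onto a circle centered at $0$. So $\sum_v|e_v|\le C$, and \eqref{eq:top} follows.

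Let $y_1,y_2,\dots$ be the list $v_1,v_2,\dots$ with $b$ deleted. Then $\bar g_{y_i}\ge\bar g_{v_{i+1}}$, while $\bar g_{v_1}\le-\log\delta+C$. By \eqref{eq:top}, $\sum_{i<q}\bar g_{y_i}$ is at least the right-hand side of \eqref{eq:lattice}. It remains to apply Lemma \ref{lem:pot} to the hexagonal cells, with $w=z_0$ and with $w=b$.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

The entries of $u_{j,k}$ are the coefficients of the polynomial $p$ of degree less than $N$ which has $p^{(k)}(x_j)=1$ and all other Hermite data zero. Define $\omega$ and the numbers $c_t$ by
\[
\omega(x)=\prod_{i\ne j}(x-x_i)^{\ell_i}=\prod_{s=1}^L\prod_{i\in I_s}(x-x_i),\qquad
\sum_{t\ge0}c_t\zeta^t=\prod_{i\ne j}\Bigl(1-\frac\zeta{x_i-x_j}\Bigr)^{-\ell_i}.
\]
The formula of \cite{Sc,Sp} reads
\begin{equation}\label{eq:p}
p(x)=\frac1{k!}\,\frac{\omega(x)}{\omega(x_j)}\sum_{t=0}^mc_t(x-x_j)^{k+t}.
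\end{equation}
Indeed, the right-hand side has degree less than $N$, is divisible by $\omega$, and equals $(x-x_j)^k/k!+O((x-x_j)^{\ell_j})$ near $x_j$. The $\ell_1$-norm of the coefficients is submultiplicative and is at most $2$ for each factor $x-x_i$ (compare \cite{G1}). Hence
\begin{equation}\label{eq:l1}
\max_{|z|\le1}|p(z)|\le\|u_{j,k}\|_1\le\frac1{k!\,|\omega(x_j)|}\sum_{t=0}^m|c_t|\,2^{M+k+t}.
\end{equation}

\subsection*{Upper bound}
Let $w$ minimize $|\omega|$ on the circle $|w-x_j|=\delta/2$. By Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
\frac{|c_t|}{|\omega(x_j)|}\le\frac{(2/\delta)^t}{|\omega(w)|}.
\end{equation}
Apply Lemma \ref{lem:smear} to the nodes, write $\mu_i$ for the density attached to $x_i$, and put
\[
f_s=\mu_j+\sum_{i\in I_s}\mu_i .
\]
Then $0\le f_s\le1/\tau$ and $\int f_s=n_s$. Every node is at distance at least $\delta/2$ from $w$, only boundedly many are within distance $\delta$, and $\lambda(w-x_j)=\log\delta$. Lemma \ref{lem:pot} therefore gives
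\begin{equation}\label{eq:den}
\sum_{i\in I_s}\log|w-x_i|\ge\int f_s(x)\log|w-x|-\log\delta-C .
\end{equation}
Using \eqref{eq:bath} and summing over $s$, we obtain
\[
|\omega(w)|\ge C^{-L}\delta^M\prod_{s=1}^L\Bigl(\frac{\sqrt3\,n_s}{2\pi e}\Bigr)^{n_s/2}.
\]
Since $M+m=N-1-k$ and $m<L$, inequalities \eqref{eq:l1} and \eqref{eq:cauchy} now yield $\|u_{j,k}\|_1\le C^LB$.

\subsection*{Lower bound}
Relabel the nodes so that $j=n$ and $\ell_1\ge\dots\ge\ell_{n-1}$. Then $I_s=\{1,\dots,n_s-1\}$.

List the points of the hexagonal lattice of spacing $1$ through the origin as $y_0=0,y_1,y_2,\dots$, by nondecreasing modulus. Let $\rho_q=(\sqrt3q/2\pi)^{1/2}$. The cells of $y_0,\dots,y_{q-1}$ form a set $\Omega_q$ of area $\pi\rho_q^2$. It lies in $D(0,|y_{q-1}|+1)$ and contains every $x$ with $|x|<|y_{q-1}|-1$. Hence $\bigl||y_{q-1}|-\rho_q\bigr|\le1$, and $\Omega_q$ differs from $D(0,\rho_q)$ only where $\bigl||x|-\rho_q\bigr|\le2$. The integral of $|\log(|x|/\rho_q)|$ over this region is at most $C$. So Lemma \ref{lem:pot} and the equality case of \eqref{eq:bath}, both for spacing $1$, give
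\begin{equation}\label{eq:hex}
\sum_{1\le i<q}\log|y_i|\le\frac q2\log\frac{\sqrt3\,q}{2\pi e}+C\qquad(1\le q\le n).
\end{equation}

We now move a few points in order to prevent cancellation in $c_m$. Let
\[
d=\max\{1,\lfloor\sqrt n/L\rfloor\},\qquad \rho=\rho_n+2 .
\]
Replace $y_{n-d},\dots,y_{n-1}$ by $d$ points on the circle $|y|=\rho$, with consecutive points at distance $1$. They span an angle at most $(d-1)\pi/(2\rho)\le3/L$, and the new set is still $1$-separated. Since $d\le\sqrt n$, each replaced point had modulus at least $\max\{1,\rho_n-C\}$, so its logarithm increases by at most $C/\sqrt n$. Thus \eqref{eq:hex} remains valid with a larger $C$.

Center the $d$ new points at the angle $\varphi$, and let $\tilde c_m(\varphi)$ be the coefficient of $\zeta^m$ in $\prod_{i=1}^{n-1}(1-\zeta/y_i)^{-\ell_i}$. This is a polynomial in $e^{-\mathrm i\varphi}$. Its coefficient of $e^{-\mathrm im\varphi}$ is the coefficient of $\zeta^m$ in the product over the $d$ new points alone, taken at $\varphi=0$. That is a sum of at least $d^m/m!$ terms of modulus $\rho^{-m}$, whose arguments lie in $[-3/2,3/2]$ because $m<L$. Since $d\ge\sqrt n/(2L)$ and $\rho\le C\sqrt n$, some $\varphi$ satisfies
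\[
|\tilde c_m(\varphi)|\ge\cos(3/2)\,\frac{(d/\rho)^m}{m!}\ge C^{-L}L^{-2m}.
\]

Fix this $\varphi$, and put $x_n=1-\rho\delta$ and $x_i=x_n+\delta y_i$ for $i<n$. These nodes are admissible for small $\delta$. By \eqref{eq:p},
\[
\lim_{\delta\to0}\delta^{N-1-k}|p(-1)|=\frac{2^{N-1}}{k!}\,|\tilde c_m(\varphi)|\prod_{s=1}^L\prod_{1\le i<n_s}|y_i|^{-1}.
\]
The lower bound follows from \eqref{eq:l1} and \eqref{eq:hex}. \qed

\section{Proof of Theorem \ref{thm:two}}

We first prove both bounds with $\tau$ slightly perturbed, and then remove the perturbation.

\subsection*{Upper bound}
Keep $w$, $\mu_i$ and $f_s$ from Section \ref{sec:one}, and let $r=1+K\delta$. Each $f_s$ is supported in $D(0,r)$, so $\sigma_s:=n_s\tau/r^2\le\pi$. By the Cauchy--Schwarz inequality, Parseval's identity and the maximum principle, $\|u_{j,k}\|_1\le\sqrt N\,|p(z)|$ for some $z$ with $|z|=r$. Then \eqref{eq:p} and \eqref{eq:cauchy} give
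\[
\|u_{j,k}\|_1\le\frac{\sqrt N\,C^L}{k!\,\delta^m}\,\frac{|\omega(z)|}{|\omega(w)|}.
\]
By Lemma \ref{lem:pot} and \eqref{eq:den},
\[
\sum_{i\in I_s}\log\frac{|z-x_i|}{|w-x_i|}\le A_s+\log\delta+C,\qquad
A_s=\int(f_s-\mu_j)\log|z-x|-\int f_s\log|w-x| .
\]
We claim that $A_s\le n_sG(a,\sigma_s)+C$ for some $a\in[0,1]$ independent of $s$.

Suppose that $|z-w|\ge r/4$. Then $\max\{|z-x_j|,\delta\}\ge1/6$, so $\int\mu_j\log|z-x|\ge-C$ by Lemma \ref{lem:pot}. Lemma \ref{lem:sym}, applied to $\tau f_s(rx)$, $z/r$ and $w/r$, proves the claim with $a=|w|/r$.

Suppose that $|z-w|<r/4$. Then $|z-x|\le|x-w|+r/4$. Writing $\sigma_s=\pi\rho^2$ and using the bathtub principle, we get
\[
A_s\le\int f_s\log\Bigl(1+\frac r{4|x-w|}\Bigr)+\log4\le\frac{n_s}{\sigma_s}\int_{D(0,\rho)}\log\frac{|x|+1/4}{|x|}+\log4 .
\]
By Jensen's inequality, the mean of $\log(|x|+1/4)$ over $D(0,\rho)$ is at most $\log(2/3+1/4)<0$. The mean of $\log|1+x|$ over the same disk is $0$. So the claim holds with $a=0$.

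Summing over $s$, we conclude that
\begin{equation}\label{eq:upper}
\|u_{j,k}\|_1\le\frac{\sqrt N\,C^L}{k!}\,\delta^{L-m}\exp R\bigl(\tau/(1+K\delta)^2\bigr).
\end{equation}

\subsection*{Lower bound}
Assume that $\theta\le1-12\delta$, and now let $r=1-4\delta$. Then $\delta<1/12$ and $n\tau\le\pi r^2$. Choose $a$ attaining the maximum in $R(\tau/r^2)$, and take $b$, $z_0$ and $y_i$ from Lemma \ref{lem:lattice}. Relabel so that $j=n$ and $\ell_1\ge\dots\ge\ell_{n-1}$. Put $x_n=b$, and $x_i=y_i$ for $i\le n-2$. These nodes lie in $D(0,1-3\delta)$. The remaining node $\xi=x_{n-1}$ will be used to prevent cancellation in \eqref{eq:p}.

There is a point $\xi_0$, at distance at least $2\delta$ from the nodes already placed, such that
\[
|\xi_0|\le1-\delta,\qquad\re\xi_0\ge0,\qquad|\xi_0-b|\le12\delta\sqrt n .
\]
If $\delta\sqrt n>1/12$, take $\xi_0=1-\delta$. Otherwise, some disk of radius $3\delta\sqrt n$ contains $b$ and lies in $\{|x|\le1-\delta,\ \re x\ge0\}$. Its area is too large for it to be covered by $n-1$ disks of radius $2\delta$, and any uncovered point will do. Every choice of $\xi\in D(\xi_0,\delta)$ then gives admissible nodes.

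The mean of $\log|z-x_i|$ over the circle $|z-z_0|=\delta$ is $\lambda(z_0-x_i)$. So some $z$ on this circle satisfies
\begin{equation}\label{eq:z}
\sum_{i\le n-2}\ell_i\log|z-x_i|\ge\sum_{i\le n-2}\ell_i\,\lambda(z_0-x_i).
\end{equation}
We have $|z|\le1$, $|z-b|\ge1/2$, and $|z-\xi|\ge1/2$ for all $\xi\in D(\xi_0,\delta)$.

The sum $\sum_{t\le m}c_t(z-b)^t$ is a polynomial of degree $m$ in $1/(\xi-b)$, with leading coefficient $\binom{\ell_{n-1}+m-1}m(z-b)^m$. As $\xi$ ranges over $D(\xi_0,\delta)$, the variable $1/(\xi-b)$ fills a disk of radius
\[
\frac{\delta}{|\xi_0-b|^2-\delta^2}\ge\frac1{144\,n\delta}.
\]
By Cauchy's estimate, we can choose $\xi$ so that the sum has modulus at least $(288\,n\delta)^{-m}$. Consequently,
\[
\|u_{j,k}\|_1\ge|p(z)|\ge\frac{C^{-L}}{k!\,(n\delta)^m}\,\frac{|\omega(z)|}{|\omega(b)|}.
\]

Let $q_s=\min\{n_s,n-1\}$. By \eqref{eq:z}, \eqref{eq:lattice} and the monotonicity of $G$, the nodes $x_1,\dots,x_{n-2}$ contribute at least
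\[
\sum_{s=1}^L\bigl(q_sG(a,n_s\tau/r^2)+\log\delta-C\bigr)
\]
to $\log|\omega(z)/\omega(b)|$. We have $q_s=n_s$ except for the $\ell_{n-1}$ values of $s$ with $n_s=n$, for which $q_s=n_s-1$. For each of these values the node $\xi$ contributes
\[
\log\frac{|z-\xi|}{|b-\xi|}\ge-\log(26\,\delta\sqrt n)\ge G(a,n\tau/r^2)-C,
\]
by \eqref{eq:Gup}. Altogether,
\begin{equation}\label{eq:lower}
\Gamma\ge\frac{C^{-L}n^{-m}}{k!}\,\delta^{L-m}\exp R\bigl(\tau/(1-4\delta)^2\bigr).
\end{equation}

\subsection*{Removing the perturbation}
To compare the values of $R$ in \eqref{eq:upper} and \eqref{eq:lower} with $R(\tau)$, we compare $G(a,\cdot)$ at two arguments whose logarithms differ by at most $C\delta$. Recall that $G(a,\cdot)$ is constant beyond $\pi$. Substituting $t=\pi e^{-y}$ in \eqref{eq:Glip}, we bound the difference by
\[
C\int_J\log\frac2{1-e^{-y}}\,dy,
\]
where $J\subset(0,\infty)$ is an interval of length at most $C\delta$. The integrand is decreasing, so this is at most $C\delta\log(2/\delta)$.

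If $\theta<1$, we also have $1-e^{-y}\ge(1-\theta)/3$ on $J$. For \eqref{eq:upper} this holds because both arguments are at most $\pi\theta$. For \eqref{eq:lower} it holds because
\[
1-\frac{\theta}{(1-4\delta)^2}\ge1-\theta-8\delta\ge\frac{1-\theta}3 .
\]
So the difference is also at most $C\delta\log\frac2{1-\theta}$. In all cases it is at most $C\varepsilon$. Since $\sum_sn_s\le2N$, the value of $R$ changes by at most $C\varepsilon N$, and the theorem follows. \qed

\section{Proofs of Corollary \ref{cor} and Proposition \ref{prop}}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Here $N=nL$ and $R(\tau)=N\max_aG(a,\pi\theta)$. This maximum is continuous in $\theta$ by \eqref{eq:Glip}. Since $n$ is of order $\delta^{-2}$, all other factors in Theorem \ref{thm:two} are $e^{o(N)}$, uniformly in $L$ and $k$.

(b) For $\sigma\le\pi$ we have $\sigma G(a,\sigma)\le\int_\D\max\{g_a,0\}$. The value of $R$ in \eqref{eq:upper} is therefore at most $\kappa L(1+K\delta)^2\delta^{-2}$. As $N\le CL\delta^{-2}$ and $\delta^{L-m}\le1$, the upper bound follows.

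For the converse, let $a$ attain the maximum defining $\kappa$. Let $\sigma$ be the area of the set
\[
\D\cap\{g_a>0\}=\D\cap\{\re x>(a-1)/2\}.
\]
Then $\pi/2\le\sigma\le\pi-c$ and $\sigma G(a,\sigma)/\tau=\kappa\delta^{-2}$. Take $n=\lfloor\sigma/\tau\rfloor$, with all multiplicities equal to $L$. For small $\delta$ we have $\theta\le1-12\delta$ and $\varepsilon\le C\delta$, while
\[
R(\tau)\ge Ln\,G(a,\sigma)\ge\kappa L\delta^{-2}-CL .
\]
Now apply the lower bound of Theorem \ref{thm:two}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Put $y_i=(x_i-x_j)/\delta$. The disks $D(y_i,1/2)$, $i\in I_s$, overlap neither each other nor $D(0,1/2)$, and $\log|y_i|$ is the mean of $\log|x|$ over $D(y_i,1/2)$. By the bathtub principle,
\[
\sum_{i\in I_s}\log|y_i|\ge\frac4\pi\int_{1/2\le|x|\le\sqrt{n_s}/2}\log|x|=\frac{n_s}2\log\frac{n_s}{4e}+\log(2\sqrt e).
\]
The sum is also nonnegative, so $|\omega(x_j)|\ge\delta^M\prod_s\Pi(n_s)$. The series defining the $c_t$ is majorized by $(1-\zeta/\delta)^{-M}$, so $|c_t|\le\binom{M+t-1}t\delta^{-t}$. Substituting both estimates into \eqref{eq:l1} gives the stated bound.

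Since $\binom{M+t-1}t\le\binom mtN^t$, the sum in that bound is at most $(N+\delta/2)^m$. The right-hand side of \eqref{eq:old} equals $2^{N+1}\delta^{-N-m}(N+\delta/2)^m/k!$, which gives the comparison.

Finally, let $n=2$, so that $\Pi(n_s)=1$ for all $s$. Place $x_j$ at $1$ and the other node at $1-\delta$. By \eqref{eq:p},
\[
\lim_{\delta\to0}\delta^{N-1-k}|p(-1)|=\frac{2^{N-1}}{k!}\binom{M+m-1}m,
\]
which matches the upper bound.
\end{proof}

\end{document}
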